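# A SHORT PROOF OF THE CONVERGENCE RATE OF NONLINEAR TIKHONOV REGULARIZATION IN HILBERT SCALES WITH RANDOM NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Hohage and Pricop on the mean square error of nonlinear Tikhonov regularization in Hilbert scales, under its original assumptions and for its full range of smoothness indices. The minimizing property bounds the square of a suitable error measure by a multiple of the same measure, and one division finishes the estimate. The resulting bound has explicit constants and holds for each realization of the noise. It uses only a Lipschitz stability estimate for the forward operator in a negative norm. We also adapt the argument to Hölder stability and apply it to a reaction coefficient problem whose exact state is uniformly positive.

## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, and let $F:D(F)\subset\mathcal X\to\mathcal Y$ be a possibly nonlinear operator. We wish to recover the solution $a_\dagger\in D(F)$ of the ill-posed equation

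$$F(a_\dagger)=u_\dagger \tag{1}$$

from a random element $\widehat u$ of $\mathcal Y$, which may be biased and of which we know only that

$$\sqrt{\mathbf E\|\widehat u-u_\dagger\|_{\mathcal Y}^2}\le\delta . \tag{2}$$

Given a Hilbert scale $(\mathcal X_r)_{r\in\mathbf R}$ with $\mathcal X_0=\mathcal X$, an initial guess $a_0\in\mathcal X$ and a parameter $\alpha>0$, a Tikhonov estimator is any

$$\widehat a\in\operatorname{argmin}_{a\in D}\left(\|F(a)-\widehat u\|_{\mathcal Y}^2+\alpha\|a-a_0\|_s^2\right),\qquad D:=D(F)\cap(a_0+\mathcal X_s). \tag{3}$$

For deterministic noise this method was analyzed by Natterer [9] in the linear case and by Neubauer [10] in the nonlinear case. Hohage and Pricop [8, Theorem 2.1] treated the noise model (2). They assume that $F'(a_\dagger)$ smooths by $p\le s$ steps in the scale and that $F'$ varies little on $D$; the precise conditions are listed in section 2. If

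$$a_\dagger-a_0\in\mathcal X_q\qquad\text{for some } q\in[s,2s+p], \tag{4}$$

they obtain

$$\sqrt{\mathbf E\|\widehat a-a_\dagger\|_{\mathcal X}^2}=\mathcal O\left(\delta^{\frac q{p+q}}\right)\qquad\text{for}\qquad\alpha\sim\delta^{\frac{2(p+s)}{p+q}}. \tag{5}$$

Their proof leads to an inequality between fractional powers of two expected errors, which is resolved by five applications of an auxiliary implication.

The shortest earlier route to (5) known to us is to apply the deterministic analysis of Egger and Hofmann [4, Lemma 3.3, Theorem 2.1 and section 4] to each realization of the noise. Like Tautenhahn [12] and Cheng and Yamamoto [3], they start from a stability estimate. They split the noise off the data misfit, interpolate, apply Young's inequality with three exponents, absorb two of the resulting terms, and interpolate again. Werner and Hofmann [14] treat more general stability estimates by interpolation, Young's inequality and Fenchel conjugation.

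The proof given here is simpler in two respects:

- The noise and the initial error are handled together, as two terms that are linear in the error. This gives an inequality $N^2\le cN$ for a single error measure $N$. No fractional power of a norm occurs, so Young's inequality, the choice of its exponents and the absorption step all disappear.
- The resulting bound is affine in $\|\widehat u-u_\dagger\|_{\mathcal Y}$. The probabilistic part of the proof is therefore one triangle inequality, and the inequalities of Hölder and Jensen are not needed.

The ingredients are known, and our contribution is the way they are combined. Expanding the squares in the minimizing property is the starting point of [5], and gives the "basic inequality" of least squares estimation [13]. The shifted Cauchy–Schwarz inequality (7) is used in [4, 8], and stability is derived from conditions on $F'$ in [4, section 4]. The quantity $N$ appears in [4, Lemma 3.3], and a close relative appears in [11]. Inequality (6) is the elementary additive counterpart of the interpolation inequality. Cancelling one power of an energy norm is the device behind Céa's lemma [2]. Error decompositions similar to (10) are obtained by other arguments in [7, 14].

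Section 2 contains the complete proof of (5). The other two sections are supplements. Section 3 shows that the simplification persists under the Hölder stability assumed in [4], and section 4 removes a smallness condition from one of the examples in [8].

## 2. General convergence result

Let $L$ be a densely defined, self-adjoint, strictly positive operator in $\mathcal X\ne\{0\}$. Put $\langle x,x'\rangle_r:=\langle L^rx,L^rx'\rangle_{\mathcal X}$ and $\|x\|_r:=\|L^rx\|_{\mathcal X}$. The space $\mathcal X_r$ is $D(L^r)$ if $r\ge0$, and the completion of $\mathcal X$ in $\|\cdot\|_r$ if $r<0$.

We use two direct consequences of this definition. Let $p,s\ge0$ and $x\in\mathcal X_s$. For $r\in[-p,s]$ and $z>0$ we have $z^{2(p+r)}\le1+z^{2(p+s)}$, as one sees by distinguishing $z\le1$ and $z>1$. Substituting $tL$ for $z$ and evaluating the quadratic forms at $L^{-p}x$ gives

$$t^{2(p+r)}\|x\|_r^2\le\|x\|_{-p}^2+t^{2(p+s)}\|x\|_s^2,\qquad t>0,\quad r\in[-p,s]. \tag{6}$$

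Moreover, for $q\ge s$ and $v\in\mathcal X_q$,

$$|\langle v,x\rangle_s|=|\langle L^qv,L^{2s-q}x\rangle_{\mathcal X}|\le\|v\|_q\|x\|_{2s-q}. \tag{7}$$

The hypotheses of [8, Theorem 2.1] are the following.

**Assumptions.**

1. *$D(F)$ is convex, and $F$ has a Fréchet derivative $F':D(F)\to L(\mathcal X,\mathcal Y)$. The restriction of $F$ to $D$ is weakly sequentially closed and takes the value $u_\dagger$ only at $a_\dagger$.*

2. *For some $p\in[0,s]$ and $\lambda,\Lambda>0$,*
$$\lambda\|h\|_{-p}\le\|F'(a_\dagger)h\|_{\mathcal Y}\le\Lambda\|h\|_{-p},\qquad h\in\mathcal X. \tag{8}$$

3. *For some $C_L>0$,*
$$\|F'(a)-F'(a_\dagger)\|_{\mathcal Y\leftarrow\mathcal X_{-p}}\le C_L\|a-a_\dagger\|_{\mathcal X}\le\frac{\lambda^2}{2\Lambda},\qquad a\in D. \tag{9}$$

Throughout we take $s>0$, since otherwise $p=q=0$ and the exponents in (5) are undefined. Note that (4) implies $a_\dagger\in D$, and that (8) implies $\lambda\le\Lambda$.

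Minimizers in (3) exist for the usual reason. Along a minimizing sequence, $(a_n-a_0,F(a_n))$ is bounded in $\mathcal X_s\times\mathcal Y$, so a subsequence converges weakly. Its limit gives a minimizer because $F$ is weakly closed and norms are weakly lower semicontinuous. Expectations refer to any measurable choice of minimizers. For an arbitrary choice, the same bounds hold with outer expectations.

**Theorem 2.1.** *Let Assumptions 1–3 and (4) hold. Put $\mu:=\lambda/2$, and for $\alpha>0$ define $t>0$ by $\alpha=\mu^2t^{2(p+s)}$. Then for every realization of $\widehat u$, every minimizer $\widehat a$ in (3) and every $r\in[-p,s]$,*

$$\|\widehat a-a_\dagger\|_r\le\frac{2\,\|\widehat u-u_\dagger\|_{\mathcal Y}}{\mu\,t^{p+r}}+2\,t^{q-r}\|a_\dagger-a_0\|_q . \tag{10}$$

*In particular, if (2) holds and $\alpha\sim\delta^{\frac{2(p+s)}{p+q}}$, then*

$$\sqrt{\mathbf E\|\widehat a-a_\dagger\|_r^2}=\mathcal O\left(\delta^{\frac{q-r}{p+q}}\right),\qquad\delta\to0. \tag{11}$$

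For $r=0$, (11) is Theorem 2.1 of [8]. The other values of $r$ give Remark 2.2 of that paper.

*Proof.* Write

$$h:=\widehat a-a_\dagger,\qquad y:=F(\widehat a)-u_\dagger,\qquad v:=a_\dagger-a_0,\qquad\xi:=\widehat u-u_\dagger,$$

and let $N:=\left(\|y\|_{\mathcal Y}^2+\alpha\|h\|_s^2\right)^{1/2}$.

The segment from $a_\dagger$ to $\widehat a$ lies in the convex set $D$. By (9), the mean value inequality for $F-F'(a_\dagger)$ on this segment gives $\|y-F'(a_\dagger)h\|_{\mathcal Y}\le\frac\lambda2\|h\|_{-p}$. Hence (8) yields

$$\mu\|h\|_{-p}\le\|y\|_{\mathcal Y}. \tag{12}$$

Multiplying (6) by $\mu^2$ and inserting (12), we find that $N$ controls every intermediate norm:

$$\mu\,t^{p+r}\|h\|_r\le N,\qquad r\in[-p,s]. \tag{13}$$

Comparing $\widehat a$ with $a_\dagger$ in (3) gives $\|y-\xi\|_{\mathcal Y}^2+\alpha\|h+v\|_s^2\le\|\xi\|_{\mathcal Y}^2+\alpha\|v\|_s^2$. We expand the squares, apply (7), and use (13) with the index $2s-q$, which lies in $[-p,s]$ by (4):

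$$\begin{aligned}
N^2&\le2\langle\xi,y\rangle_{\mathcal Y}-2\alpha\langle v,h\rangle_s\\
&\le2\|\xi\|_{\mathcal Y}\|y\|_{\mathcal Y}+2\alpha\|v\|_q\|h\|_{2s-q}\\
&\le2\left(\|\xi\|_{\mathcal Y}+\mu\,t^{p+q}\|v\|_q\right)N .
\end{aligned} \tag{14}$$

Thus $N\le2\|\xi\|_{\mathcal Y}+2\mu\,t^{p+q}\|v\|_q$, and (13) turns this into (10).

The stated choice of $\alpha$ means $t\sim\delta^{1/(p+q)}$. By (2), both terms on the right of (10) then have root mean square $\mathcal O(\delta^{(q-r)/(p+q)})$, and the triangle inequality gives (11). $\square$

**Remark 2.2.** *Apart from the existence of minimizers, Assumptions 1–3 were used only to obtain (12). So let $p\ge0$ and $s>0$ be arbitrary, assume (4), and suppose that for some $\mu>0$*

$$\mu\|a-a_\dagger\|_{-p}\le\|F(a)-u_\dagger\|_{\mathcal Y},\qquad a\in D. \tag{15}$$

*Then the conclusions of Theorem 2.1 hold with this $\mu$ whenever minimizers exist. Also, by (10), the second moments in (2) and (11) may both be replaced by moments of any order $k\ge1$.*

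## 3. Hölder stability

Egger and Hofmann [4] allow approximate minimizers and a Hölder estimate in place of (15). Both are covered by the same cancellation if $N$ is replaced by $\max(N,\delta)$. Assumptions 1–3 are not imposed in this section.

**Proposition 3.1.** *Let $p\ge0$, $s>0$, $\nu\in(0,1]$ and $\delta>0$. Assume (4), and choose $\alpha=\delta^{2-2\nu\frac{q-s}{p+q}}$. Suppose that $\widehat a\in D$ minimizes the functional in (3) up to an additive error $\delta^2$, and that for some $R>0$*

$$\|\widehat a-a_\dagger\|_{-p}\le R\,\|F(\widehat a)-u_\dagger\|_{\mathcal Y}^{\nu}. \tag{16}$$

*Then, with $K:=\sqrt{1+R^2}$, we have for all $r\in[-p,s]$*

$$\|\widehat a-a_\dagger\|_r\le K\left(1+\frac{2\|\widehat u-u_\dagger\|_{\mathcal Y}}{\delta}+2K\|a_\dagger-a_0\|_q\right)\delta^{\nu\frac{q-r}{p+q}}. \tag{17}$$

*Proof.* Keep $h,y,v,\xi,N$ as before, and set $M:=\max(N,\delta)$, $\mu:=\delta^{1-\nu}$ and $t:=\delta^{\nu/(p+q)}$. Then $\alpha=\mu^2t^{2(p+s)}$ and $\mu t^{p+q}=\delta$. By (16) we have $\mu\|h\|_{-p}\le R\,\delta^{1-\nu}N^\nu\le RM$, so (6) gives

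$$\mu\,t^{p+r}\|h\|_r\le KM,\qquad r\in[-p,s]. \tag{18}$$

The computation (14), with the additional term $\delta^2\le\delta M$, now yields

$$N^2\le\left(\delta+2\|\xi\|_{\mathcal Y}+2K\delta\|v\|_q\right)M .$$

The right-hand side is at least $\delta^2$, so it also bounds $M^2$. Dividing by $M$ and using (18) proves (17). $\square$

If (16) holds on all of $D$ with one constant $R$, then (2) and (17) give the root mean square rate $\mathcal O(\delta^{\nu(q-r)/(p+q)})$.

In [4] the noise is deterministic, and stability is assumed only on $\mathcal X_s$-bounded sets. For $\|\xi\|_{\mathcal Y}\le\delta\le1$ we have $\alpha\ge\delta^2$, and comparison with $a_\dagger$ gives $\|\widehat a-a_0\|_s^2\le2+\|v\|_s^2$, as in [4]. Hence $R$ can be chosen independently of $\delta$, and (17) recovers the bound on $\|\widehat a-a_\dagger\|_r$ in [4, Theorem 2.1] for $s>0$.

## 4. Reconstruction of a reaction coefficient

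Condition (15) can be easier to check than Assumptions 2 and 3. We illustrate this with the example of [8, section 4]. Let $\Omega\subset\mathbf R^d$, $d\le3$, be a bounded smooth domain, let $f$ and $g$ be smooth, and let $\gamma>0$. Take $\mathcal X=\mathcal Y=L^2(\Omega)$ and $D(F)=\{a\in L^2(\Omega):0\le a\le\gamma\}$, and define $F(a)$ as the solution $u$ of

$$-\Delta u+au=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{19}$$

The scale is generated by $L=(I-\Delta)^{1/2}$ with Dirichlet boundary conditions.

By elliptic theory [6, Chapter 8], problem (19) has a unique solution in $H^2(\Omega)$, and $\mathcal X_2=H^2(\Omega)\cap H_0^1(\Omega)$ with a norm equivalent to that of $H^2(\Omega)$. Since $d\le3$, multiplication is a bounded bilinear map on $H^2(\Omega)$, and $H^1(\Omega)\subset L^4(\Omega)$ (see [1, Chapter 4]). The next proof is the standard duality argument for (19), for which we claim no novelty. In [8] the same mapping properties are applied to $F'$.

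**Proposition 4.1.** *If $\inf_\Omega u_\dagger>0$, then (15) holds with $p=2$ and some $\mu>0$.*

*Proof.* For $a\in D(F)$ put $h:=a-a_\dagger$ and $y:=F(a)-u_\dagger\in\mathcal X_2$. Subtracting the two differential equations gives $(-\Delta+a)y=-hu_\dagger$. Since $u_\dagger\in H^2(\Omega)$ is bounded away from zero and $\nabla u_\dagger\in L^4(\Omega)$, the chain rule shows that $1/u_\dagger\in H^2(\Omega)$. Therefore $\psi:=(L^{-4}h)/u_\dagger$ belongs to $\mathcal X_2$, and $\|\psi\|_{H^2}\le C\|L^{-4}h\|_2=C\|h\|_{-2}$. By Green's formula,

$$\|h\|_{-2}^2=\langle hu_\dagger,\psi\rangle_{L^2}=-\langle y,(-\Delta+a)\psi\rangle_{L^2}\le C'(1+\gamma)\|y\|_{L^2}\|h\|_{-2},$$

with $C$ and $C'$ independent of $a$. $\square$

**Corollary 4.2.** *Let $\gamma>0$, $\inf_\Omega u_\dagger>0$, $s>0$, and $a_\dagger-a_0\in\mathcal X_q$ with $q\in[s,2s+2]$. If (2) holds and $\alpha\sim\delta^{\frac{2(s+2)}{q+2}}$, then any estimator (3) satisfies*

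$$\sqrt{\mathbf E\|\widehat a-a_\dagger\|_{L^2(\Omega)}^2}=\mathcal O\left(\delta^{\frac q{q+2}}\right),\qquad\delta\to0.$$

*Proof.* Combine Proposition 4.1 with Remark 2.2. $\square$

In [8] this rate is obtained for $s\ge2$ and sufficiently small $\gamma$.
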